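# How Far Can Perturbed Gradient Ascent Be Boosted? Tight Last-Iterate Exponents under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the $\tilde O(T^{-1/7})$ last-iterate rate of Gradient Ascent with Boosting Payoff Perturbation (GABP) can be improved in smooth monotone games with noisy feedback. We consider deterministic schedules that are shared by the players, may depend on the horizon $T$, and never step past the anchoring strategy. With a fixed perturbation strength and periodic re-initialization, the best worst-case expected gap over all learning rates and boosting weights is exactly $\Theta((\ln T/T)^{1/3})$. GABP attains it once its update interval is shortened. With arbitrary re-initialization times and arbitrary nonincreasing strengths, the best rate is exactly $\Theta(T^{-3/8})$, and the lower bound holds already in $2\times2$ zero-sum games. Hence a scheme of this form must increase its strength to reach the $\tilde O(T^{-1/2})$ rate of recursive regularization.

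## 1 Introduction

This study concerns last-iterate convergence in monotone games whose players observe noisy gradients. Payoff perturbation stabilizes learning in such games by pulling each player toward an anchoring strategy. The pull also displaces the equilibrium. One therefore either decays its strength (Koshal et al., 2010) or re-initializes the anchor from time to time (Perolat et al., 2021; Abe et al., 2024).

Abe et al. (2025) introduced GABP, which mixes the $k$-th anchor with the initial strategy using the *boosting weight* $1/(k+1)$. They proved a rate of $\tilde O(T^{-1/7})$ under noise, improving on the $\tilde O(T^{-1/10})$ rate of the unboosted method APGA. They also expressed the belief that $1/(k+1)$ is the best shrinking speed.

Faster rates have since been proved for other methods. A fixed anchor with a small or decaying strength gives $O(T^{-1/4})$ (Zheng et al., 2026; Kim and Alacaoglu, 2026). Recursive regularization, whose strength grows during the run, gives $\tilde O(T^{-1/2})$ (Chen and Luo, 2024; Lee and Kim, 2026). These results leave open whether GABP is slow or only loosely analyzed, and whether a growing strength is needed.

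We answer both questions. Table 1 gives the best worst-case expected gap over all learning rates and boosting weights in the class defined in Section 3.

| Re-initialization | Strength fixed independently of $T$ | Any nonincreasing strengths |
|---|---|---|
| Periodic | $\Theta((\ln T/T)^{1/3})$ | $\Omega(T^{-1/3})$ and $O((\ln T/T)^{1/3})$ |
| Arbitrary times | $\Theta(T^{-1/3})$ | $\Theta(T^{-3/8})$ |

*Table 1: Optimal last-iterate rates for a known horizon.*

We make three contributions. First, we prove the lower bounds in Table 1. Second, we obtain all the upper bounds from one new analysis of GABP, in which the errors of successive epochs accumulate only logarithmically. Finally, we confirm the belief about the shrinking speed in the noisy setting. With a fixed strength and periodic updates, the weights $(k+1)^{-p}$ can attain the exponent $1/3$ only when $p=1$.

## 2 Preliminaries

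**Monotone games.** Each player $i\in[N]$ has a compact convex strategy space $\mathcal X_i\subset\mathbb R^{d_i}$ and a differentiable payoff $v_i$. The set $\mathcal X=\prod_i\mathcal X_i$ has diameter at most $D$. The operator $V=(\nabla_{\pi_i}v_i)_i$ satisfies
$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad \|V(\pi)-V(\pi')\|\le L\|\pi-\pi'\|,\qquad \|V(\pi)\|\le\zeta .$$

**Gap function.** We measure the error by $\mathrm{GAP}(\pi)=\max_{x\in\mathcal X}\langle V(\pi),x-\pi\rangle$. It vanishes exactly at Nash equilibria and is $(LD+\zeta)$-Lipschitz.

**Problem setting.** In round $t$ the players choose $\pi^t$ and observe $V(\pi^t)+\xi^t$. We use the noise model of Abe et al. (2025): conditionally on the past, each $\xi_i^t$ has mean zero and second moment at most $C^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants unless stated otherwise.

## 3 Perturbed gradient ascent with general schedules

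A *schedule* $\mathcal S$ divides the $T$ rounds into consecutive epochs of lengths $m_1,\dots,m_K$. Let $k(t)$ be the epoch of round $t$. The schedule also specifies strengths $\mu_k>0$, boosting weights $\beta_k\in[0,1]$, and learning rates $0\le\eta_t\le1/\mu_{k(t)}$. All of these are deterministic and may depend on $T$.

Let $\sigma^k$ be the profile at the start of epoch $k$. For $k=k(t)$, the update is
$$\pi^{t+1}=\Pi_{\mathcal X}\Big(\pi^t+\eta_t\big(V(\pi^t)+\xi^t-\mu_k(\pi^t-a_k)\big)\Big),\qquad a_k=(1-\beta_k)\sigma^k+\beta_k\sigma^1. \tag{1}$$
The condition $\eta_t\mu_k\le1$ says that the perturbation does not step past $a_k$. A schedule is *periodic* if $m_1=\dots=m_{K-1}\ge m_K$. In that case we write $m=m_1$ and note that $Km\le2T$.

GABP is periodic and uses, in the $s$-th round of each epoch,
$$\mu_k=\mu,\qquad\beta_k=\frac1{k+1},\qquad\eta=\frac{2}{\mu(s+s_0)},\qquad s_0=6+\frac{16L^2}{\mu^2}. \tag{2}$$
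These are exactly the noisy-feedback parameters of Abe et al. (2025), who take $m\asymp T^{6/7}$. Setting $\beta_k=0$ gives APGA. Setting $m_k=\beta_k=1$ with decreasing $\mu_k$ gives iterative Tikhonov regularization, including the single-call method of Kim and Alacaoglu (2026).

Let $\mathrm{Err}(\mathcal S)$ be the supremum of $\mathbb E[\mathrm{GAP}(\pi^{T+1})]$ over all games, initial profiles and noise processes with $N=2$, $L=C=1$, $\zeta=2$ and $D=3$.

## 4 Last-iterate convergence rates

### 4.1 Lower bounds

**Theorem 4.1.** *Fix $\mu_0>0$. For all sufficiently large $T$, every schedule $\mathcal S$ satisfies the following.*

- *(a) If $\mu_1\ge\dots\ge\mu_K$, then $\mathrm{Err}(\mathcal S)\ge cT^{-3/8}$.*
- *(b) If $\mu_1\ge\dots\ge\mu_K$ and $\mathcal S$ is periodic, then $\mathrm{Err}(\mathcal S)\ge cT^{-1/3}$.*
- *(c) If all $\mu_k\ge\mu_0$, then $\mathrm{Err}(\mathcal S)\ge cT^{-1/3}$.*
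- *(d) If all $\mu_k\ge\mu_0$ and $\mathcal S$ is periodic, then $\mathrm{Err}(\mathcal S)\ge c(\ln T/T)^{1/3}$.*

*The constant $c>0$ and the threshold on $T$ are absolute in (a) and (b). In (c) and (d) they depend only on $\mu_0$.*

The hard instances depend on the schedule. They are $2\times2$ zero-sum games in (a)–(c), and biaffine zero-sum games of dimension $O(\ln T)$ in (d). Their noise is bounded and independent across rounds, but not identically distributed.

The monotonicity assumption in (a) and (b) cannot be dropped. A periodic schedule with doubling strengths achieves $\tilde O(T^{-1/2})$ (Appendix D).

### 4.2 Matching upper bounds

**Theorem 4.2.** *Run (1) with the parameters (2) and any lengths $m_1\le\dots\le m_K$. Let $G^2=\zeta^2+(L+\mu)^2D^2+NC^2$. In every game and noise model of Section 2,*
$$\mathbb E[\mathrm{GAP}(\pi^{T+1})]\lesssim\frac{\mu D^2}{K}+GD\left(\sum_{k=1}^K\frac1{(K+1-k)\,m_k}\right)^{1/2}+\frac{(LD+\zeta)G}{\mu\sqrt{m_K}}.$$

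For the first row of Table 1, fix $\mu$ and take $K=\lceil(T/\ln T)^{1/3}\rceil$ epochs of length $\lfloor T/K\rfloor$. Use $\eta_t=0$ in the fewer than $K$ leftover rounds. The sum is $O(K\ln T/T)$, so the rate is $O((\ln T/T)^{1/3})$.

For the second row, let $K\le T/4$ and set
$$m_k=\left\lfloor \frac{T}{4\sqrt{K(K+1-k)}}\right\rfloor\quad(k<K).$$
The last epoch receives the remaining rounds, of which there are at least $T/2$. The sum is then at most $16K/T$. For bounded $\mu$, the rate is
$$O\Big(\frac\mu K+\sqrt{\frac KT}+\frac1{\mu\sqrt T}\Big).$$
A fixed $\mu$ with $K=\lceil T^{1/3}\rceil$ gives $O(T^{-1/3})$. The choice $\mu=T^{-1/8}$, $K=\lceil T^{1/4}\rceil$ gives $O(T^{-3/8})$.

### 4.3 Proof sketch of Theorems 4.1 and 4.2

Full proofs are in Appendices A and B.

**(1) The schedule must be able to travel far.** In epoch $k$, a unit gradient moves the iterate by an amount $\tau_k\le1/\mu_k$. A game with a small constant gradient shows that error $\epsilon$ requires a final stretch of epochs with $\sum\tau_k\gtrsim1/\epsilon$ and little boosting.

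**(2) Rotations retain the noise.** If all $\tau_k\le\tau$, a slow rotation retains the noise of that stretch and forces error $(\tau T)^{-1/3}$. If some $\tau_k>\tau$, all later strengths are below $1/\tau$. A fast rotation then forces error $\tau/\sqrt T$. The two bounds meet at $\tau=T^{1/8}$.

**(3) Comparing the trajectory with its own past.** For the upper bound, we show that an epoch is firmly nonexpansive up to a martingale term and an error of *second* order in the inner accuracy. We apply this to the anchor sequence and its time shifts. Each halving of the shift increases the mean squared velocity by only one such error. There are $O(\ln K)$ halvings.

## 5 The shrinking speed of the boosting term

**Theorem 5.1.** *Let $\mathcal S$ be periodic with all $\mu_k\ge\mu_0$. The following hold for large $T$, with $c>0$ and the threshold depending only on $\mu_0$ and $p$.*

- *(a) If $\beta_k\ge(k+1)^{-p}$ for all $k$, where $1/2\le p<1$, then $\mathrm{Err}(\mathcal S)\ge cT^{-p/(2p+1)}$.*
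- *(b) If $\beta_k\le(k+1)^{-p}$ for all $k$, where $p>1$, then $\mathrm{Err}(\mathcal S)\ge cT^{-1/4}$.*

The proof is in Appendix C. Part (a) with $p=1/2$ also covers all slower powers, and part (b) covers APGA. Thus, at a fixed strength, GABP is polynomially faster in the worst case than every periodic tuning of APGA.

## 6 Related literature

The closest work is Abe et al. (2025), whose algorithm and learning rates we use. For single-loop methods under bounded variance, Zheng et al. (2026) proved an $O(T^{-1/4})$ rate with a known horizon. Anytime versions are due to Sohrabi et al. (2026) without constraints and to Kim and Alacaoglu (2026) with constraints. Rates of order $T^{-1/3}$ were known, up to logarithms, for other anchored methods under stronger oracle assumptions. These are mean-square Lipschitz multi-point access (Cai et al., 2022) and cocoercivity in expectation (Yoon and Loizou, 2026).

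Recursive regularization is due to Allen-Zhu (2018). Chen and Luo (2024) and Lee and Kim (2026) developed it for minimax and monotone problems. Our upper bounds do not beat their $\tilde O(T^{-1/2})$ rate. Theorem 4.1(a) proves that no schedule with nonincreasing strengths can match it.

Rotations are standard hard instances (Golowich et al., 2020). For stochastic Krasnoselskii–Mann iterations with polynomial step sizes, Tamizholi et al. (2026) obtain a logarithm by sending the noise of different times to rotations of different speeds. Theorem 4.1(d) uses the same device, for arbitrary learning rates and boosting weights. Their upper bound compares with restarted noiseless trajectories and has $\ln^2$ in the squared residual. Our comparison of time shifts gives the sharp single logarithm for GABP.

Lemma B.3 is the usual potential argument for Halpern's iteration (see Diakonikolas, 2020; Lieder, 2021). Lengthening the last epochs to remove a logarithm parallels the step-size modification of Jain et al. (2019) for SGD.

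## 7 Conclusion

Retuning GABP improves its noisy-feedback exponent from $1/7$ to $1/3$, and unequal epochs with a horizon-dependent strength improve it to $3/8$. For schedules with nonincreasing strengths, these exponents are optimal in the periodic and general cases, respectively. The factor $(\ln T)^{1/3}$ in one cell of Table 1 remains open. So do lower bounds for identically distributed noise and for schedules that adapt to the feedback.

## A Proofs for Theorem 4.1

### A.1 Proof of Theorem 4.1

Write $\mathrm{Err}=\mathrm{Err}(\mathcal S)$ and define
$$p_t=\eta_t\mu_{k(t)},\qquad\alpha_k=1-\prod_{k(t)=k}(1-p_t),\qquad\tau_k=\frac{\alpha_k}{\mu_k},\qquad Q_j=\sum_{k\ge j}\tau_k^2,$$
with $Q_{K+1}=0$. Then $\tau_k\le1/\mu_k$ and $\tau_k\le\sum_{k(t)=k}\eta_t$. The first lemma uses no noise.

**Lemma A.1.** *Let $\Lambda\ge1$.*

*(i) Suppose $\sum_{k\ge j}\tau_k\le\Lambda$, and either $j=1$ or $\sum_{k\ge j}\alpha_k\beta_k\ge1/8$. Then $\mathrm{Err}\ge1/(400\Lambda)$.*

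*(ii) If all $\tau_k\le\Lambda$, then either $\mathrm{Err}\ge1/(800\Lambda)$ or some $j$ satisfies*
$$\Lambda\le\sum_{k\ge j}\tau_k\le2\Lambda,\qquad\sum_{k\ge j}\alpha_k\beta_k\le\frac18. \tag{3}$$

The *rotation game* with frequencies $\omega_1,\dots,\omega_d\in(0,1]$ is the zero-sum game in which player 1 receives $\sum_l\omega_lx_ly_l$. Both $x$ and $y$ range over the unit ball of $\mathbb R^d$. In the coordinates $z_l=x_l-\mathrm iy_l$, the operator is $z_l\mapsto\mathrm i\omega_lz_l$. With $\Omega=\operatorname{diag}(\omega_l)$, we have $\mathrm{GAP}=\|\Omega x\|+\|\Omega y\|\ge\|\Omega z\|$.

Without noise or projection, a coordinate of frequency $\omega$ follows
$$z^{t+1}=\gamma_tz^t+p_ta_{k(t)},\qquad\gamma_t=1-p_t+\mathrm i\omega\eta_t. \tag{4}$$
For $u>t$, let $H_{t,u}(\omega)$ be the value of $z^u$ when $z^1=\dots=z^t=0$, $z^{t+1}=1$, and (4) is used afterwards. Call round $t$ *$\omega$-persistent* if
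$$|H_{t,u}(\omega)|\le3\ \text{ for all }t<u\le T+1,\qquad|H_{t,T+1}(\omega)|\ge1/4 .$$

**Lemma A.2.** *Let $I_1,\dots,I_d$ be disjoint sets of rounds, with every round of $I_l$ being $\omega_l$-persistent. Suppose $0<w_l\le\sum_{t\in I_l}\eta_t^2$ and $\sum_lw_l\le T^{-1/4}$. For $T$ above an absolute constant, $\mathrm{Err}\gtrsim(\sum_l\omega_l^2w_l)^{1/2}$.*

Call round $t$ *live* if the product of $1-p_u$ over the later rounds $u$ of its epoch is at least $1/2$. The live rounds form a suffix of each epoch. Over that suffix,
$$\sum p_t\ge1-\prod(1-p_t)\ge\min(\alpha_k,1/2)\ge\alpha_k/2,$$
so $\sum\eta_t\ge\tau_k/2$. By Cauchy–Schwarz, the set $I$ of live rounds in any set $\mathcal K$ of epochs satisfies
$$\sum_{t\in I}\eta_t^2\ge\max\Big\{\frac{(\sum_{k\in\mathcal K}\tau_k)^2}{4T},\ \sum_{k\in\mathcal K}\frac{\tau_k^2}{4m_k}\Big\}. \tag{5}$$

The next two lemmas supply persistent rounds for slow and fast rotations.

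**Lemma A.3.** *If $\sum_{k\ge j}\alpha_k\beta_k\le1/8$ and $\omega^2Q_j\le1/16$, then every live round in the epochs $k\ge j$ is $\omega$-persistent.*

**Lemma A.4.** *Fix a round $s$ and let $\theta_k=\sum_{t>s,\,k(t)=k}\eta_t$. Suppose that $\sum_{t>s}\eta_t^2\le1$, that $\mu_k\theta_k\le1/4$ for all $k$, and that*
$$\sum_{k>k(s)}\big(\alpha_k\beta_k+4\mu_k\theta_k\min(1,\theta_k)\big)\le\frac12. \tag{6}$$
*Then every round $t\ge s$ is $1$-persistent.*

We first show that, for $1\le\tau\le T^{1/8}$,
$$\max_k\tau_k\le\tau\quad\Longrightarrow\quad\mathrm{Err}\gtrsim(\tau T)^{-1/3}. \tag{7}$$
Set $\Lambda=(\tau T)^{1/3}\ge\tau$. By Lemma A.1(ii), we may assume (3). Then $Q_j\le2\Lambda\tau$, so Lemma A.3 applies with $\omega^2=1/(32\Lambda\tau)$. By (5), Lemma A.2 applies with $w=\Lambda^2/(4T)\le T^{-1/4}$. Since $\omega^2w=1/(128\Lambda^2)$, we obtain (7).

**Part (a).** If all $\tau_k\le T^{1/8}$, use (7). Otherwise some $\tau_j>T^{1/8}$. Then $\mu_k<T^{-1/8}$ for all $k\ge j$, and $\sum_{k(t)=j}\eta_t^2\ge\tau_j^2/T\ge T^{-3/4}$.

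Let $w=T^{-3/4}/256$, and let $s$ be the last round with $\sum_{t\ge s}\eta_t^2\ge w$. Then $k(s)\ge j$ and
$$\sum_k\mu_k\theta_k\le T^{-1/8}\sqrt{Tw}=1/16.$$
Since $\alpha_k\le\mu_k\theta_k$ for $k>k(s)$, the sum in (6) is at most $5/16$. Lemmas A.4 and A.2 give $\mathrm{Err}\gtrsim\sqrt w$.

**Part (b).** Let $w=T^{-2/3}/32$ and $\mu_*=\min(1,KT^{-1/3})$. Define $s$ as in part (a), taking $s=k(s)=0$ if there is no such round. In either case $\sum_{t>s}\eta_t^2<w$. Hence
$$\sum_k\theta_k\le T^{1/6},\qquad\sum_k\theta_k^2\le mw,\qquad\tau_k\le\theta_k\ \text{ for }k>k(s).$$

Suppose first that $s\ge1$ and $\mu_{k(s)}\le\mu_*$. Then $\sum_k\mu_k\theta_k^2\le\mu_*mw\le1/16$. As $\mu_*\le1$, this also gives $\mu_k\theta_k\le1/4$. If $\sum_{k>k(s)}\alpha_k\beta_k\ge1/8$, Lemma A.1(i) gives $\mathrm{Err}\gtrsim T^{-1/6}$. If not, (6) holds, and Lemmas A.4 and A.2 give $\mathrm{Err}\gtrsim\sqrt w$.

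In the remaining case, $\tau_k\le1/\mu_*$ for all $k\le k(s)$. If $\mu_*<1$, then $\sum_k\tau_k\le T^{1/3}+T^{1/6}$, and Lemma A.1(i) applies with $j=1$. If $\mu_*=1$, then $m\le2T^{2/3}$. Thus every $\tau_k\le1$, and (7) applies.

**Part (c).** Apply (7) with $\tau=\max(1,1/\mu_0)$.

**Part (d).** Keep this $\tau$, allow constants to depend on it, and set $\Lambda=(T/\ln T)^{1/3}$. By Lemma A.1(ii), we may assume (3). Then $K\ge\Lambda/\tau$, so $m\le2\tau T/\Lambda$.

If $Q_j\le T^{1/8}$, use Lemmas A.3 and A.2 with $\omega^2=T^{-1/8}/16$ and $w=\Lambda^2/(4T)$. This suffices, because $\omega^2w\ge\Lambda^{-2}$ for large $T$.

Otherwise, let $d\asymp\ln T$ be the largest integer with $4^d\tau^2\le T^{1/8}$. For $0\le l\le d$, let $j_l>j$ be the first index with $Q_{j_l}\le4^l\tau^2$. Then $Q_{j_l}>(4^l-1)\tau^2$. For $l\ge1$, the epochs $j_l\le k<j_{l-1}$ therefore have $\sum\tau_k^2\ge4^l\tau^2/2$. Let $I_l$ be their live rounds, and set
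$$\omega_l^2=\frac1{16\cdot4^l\tau^2},\qquad w_l=\frac{4^l\tau\Lambda}{16T}\le\frac{4^l\tau^2}{8m}.$$
We have $\sum_lw_l\le T^{1/8}\Lambda/T\le T^{-1/4}$. Lemma A.3 and (5) verify the other hypotheses of Lemma A.2. Hence $\mathrm{Err}^2\gtrsim d\Lambda/T\asymp\Lambda^{-2}$. ∎

### A.2 Proof of Lemma A.1

Consider the zero-sum game on $[-1,1]^2$ in which player 1 receives $gx$, where $g=1/(20\Lambda)$. Start at the origin and use no noise. Since $p_t\le1$, the coordinate $x$ stays nonnegative, and projection can only decrease it. Unrolling one epoch in this coordinate gives
$$\sigma^{k+1}\le(1-\alpha_k\beta_k)\sigma^k+g\tau_k.$$
Under either hypothesis of (i), $\sigma^{K+1}\le e^{-1/8}+g\Lambda\le19/20$. The final gap is $g(1-\sigma^{K+1})\ge1/(400\Lambda)$.

For (ii), if $\sum_k\tau_k<\Lambda$, apply (i) with $j=1$. Otherwise take the last $j$ with $\sum_{k\ge j}\tau_k\ge\Lambda$. This sum is at most $2\Lambda$. Thus either (3) holds or (i) applies with $2\Lambda$. ∎

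### A.3 Proof of Lemma A.2

Start the rotation game at the origin. In round $t\in I_l$, add $c_l\varepsilon_t$ to coordinate $l$ of player 1's feedback. Here the $\varepsilon_t$ are independent uniform signs and $c_l^2=w_l/\sum_{t\in I_l}\eta_t^2\le1$. All other noise is zero. The unprojected trajectory is
$$Z_l^u=\sum_{t\in I_l,\,t<u}c_l\varepsilon_t\eta_tH_{t,u}(\omega_l).$$

For deterministic vectors $b_t$ and $q\ge2$, Khintchine's inequality in each real coordinate and Minkowski's inequality give
$$\mathbb E\Big\|\sum_t\varepsilon_tb_t\Big\|^q\le\Big(q\sum_t\|b_t\|^2\Big)^{q/2}.$$
With $q=16$, this yields $\mathbb P(\|Z^u\|\ge1)\le(144T^{-1/4})^8$. So, outside an event of probability $O(1/T)$, projection never acts and $Z$ is the true trajectory.

Let $Y=\|\Omega Z^{T+1}\|$. Persistence gives $\mathbb EY^2\ge\frac1{16}\sum_l\omega_l^2w_l$. The case $q=4$ and Hölder's inequality give $\mathbb EY\ge\frac14(\mathbb EY^2)^{1/2}$. By Cauchy–Schwarz, the exceptional event contributes at most $O(T^{-1/2})(\mathbb EY^2)^{1/2}$ to $\mathbb EY$. Since the gap is nonnegative, the claim follows. ∎

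### A.4 Proof of Lemma A.3

Fix an epoch, drop its index, and let $\nu=\omega/\mu$. With all indices ranging over the epoch, define
$$A=\prod_t\gamma_t,\qquad S=\sum_tp_t\prod_{u>t}\gamma_u.$$
Telescoping gives $(1-\mathrm i\nu)S=1-A$. By (4), the epoch maps its starting value $z$ to
$$Pz+\beta Sz^1,\qquad P=A+(1-\beta)S=1+(\mathrm i\nu-\beta)S. \tag{8}$$
The same formulas hold for any prefix of an epoch. Thus $H_{t,u}$ is a product of consecutive $\gamma$'s from the epoch of $t$, followed by factors $P$ from later epochs. The last factor may come from a prefix.

Now consider an epoch $k\ge j$, and put $\chi=\alpha\nu=\omega\tau_k\le1/4$. Let $M$ be a sum of independent Bernoulli variables with means $p_t$. Then $\mathbb P(M\ge1)=\alpha$. Conditioning on the times of successive successes gives $\mathbb P(M\ge n)\le\alpha^n$. Since $\gamma_t=(1-p_t)+p_t\mathrm i\nu$,
$$A=\mathbb E(\mathrm i\nu)^M,\qquad S=\sum_{n\ge0}\mathbb P(M>n)(\mathrm i\nu)^n.$$
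Summing geometric series gives $|A|\le4/3$ and $|S-\alpha|\le4\alpha\chi/3$. By (8),
$$|P-(1-\alpha\beta+\mathrm i\chi)|\le(\nu+\beta)\tfrac43\alpha\chi\le2\chi^2+\alpha\beta.$$
Consequently,
$$1-2\alpha\beta-2\chi^2\le|P|\le1+\alpha\beta+3\chi^2,\qquad|S|\le4\alpha/3. \tag{9}$$
These estimates also hold for any interval within the epoch, because its $\alpha$ and $\chi$ are no larger.

By hypothesis, $\sum_{k\ge j}\alpha_k\beta_k\le1/8$ and $\sum_{k\ge j}\chi_k^2\le1/16$. Every product of factors $P$ from distinct epochs $k\ge j$ therefore has modulus in $[5/8,e^{5/16}]\subset[1/2,3/2]$. The initial product of $\gamma$'s has modulus at most $4/3$. For a live round its modulus is at least $1/2$, because $|\gamma_u|\ge1-p_u$. This proves persistence. ∎

### A.5 Proof of Lemma A.4

Take $\omega=1$. For $t>s$ we have $p_t\le1/4$, and hence
$$1-p_t\le|\gamma_t|\le(1-p_t)e^{\eta_t^2},\qquad0\le\arg\gamma_t\le4\eta_t/3.$$
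By (4), $|z^{t+1}|\le e^{\eta_t^2}\max_{u\le t}|z^u|$. So $|H_{t,u}|\le e<3$ for all $t\ge s$.

Consider an epoch $k>k(s)$. In (8) we have $|A|\ge1-\alpha$, and the moduli of the summands of $S$ add up to a number in $[\alpha,3\alpha]$. Thus $|P|\ge1-4\alpha$.

When $\theta\le1$ we can do better. The arguments of $A$ and of those summands lie in $[0,4\theta/3]$, and $\cos(4\theta/3)\ge1-\theta\ge0$. Projecting $P$ onto the direction of $A$ gives
$$|P|\ge1-\alpha+(1-\beta)(1-\theta)\alpha\ge1-\alpha\beta-\alpha\theta.$$
Since $\alpha\le\mu\theta$, in both cases $|P|\ge1-\alpha\beta-4\mu\theta\min(1,\theta)$. By (6), any product of these factors has modulus at least $1/2$. The initial product of $\gamma$'s has modulus at least $1-\mu_{k(t)}\theta_{k(t)}\ge3/4$. Hence $|H_{t,T+1}|\ge3/8$. ∎

## B Proofs for Theorem 4.2

### B.1 Proof of Theorem 4.2

Translate the game so that $\sigma^1=0$. Then every point of $\mathcal X$ has norm at most $D$, and $a_k=\frac k{k+1}\sigma^k$. We use this formula also for $\sigma^{K+1}=\pi^{T+1}$.

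For $b\in\mathcal X$, let $J(b)$ be the equilibrium of the game perturbed toward $b$. It is the unique $q\in\mathcal X$ with
$$\langle V(q)-\mu(q-b),x-q\rangle\le0\quad\text{for all }x\in\mathcal X. \tag{10}$$
Write $r(b)=b-J(b)$. From (10) and monotonicity,
$$\mathrm{GAP}(J(b))\le\mu D\|r(b)\|,\qquad\|J(a)-J(b)\|^2+\|r(a)-r(b)\|^2\le\|a-b\|^2. \tag{11}$$
Define
$$\delta_k^2=\frac{G^2}{\mu^2m_k},\qquad\rho_k=a_k-\sigma^{k+1},\qquad u_k=a_k-a_{k+1}=\rho_k+\beta_{k+1}\sigma^{k+1}.$$
The sequence $\delta_k$ is nonincreasing. The first lemma describes one epoch.

**Lemma B.1.** *There are a random vector $\Xi_k$ and a random variable $E_k\ge0$, both determined by the end of epoch $k$, such that simultaneously for all $b\in\mathcal X$,*
$$\|\sigma^{k+1}-J(b)\|^2+\tfrac14\|\rho_k-r(b)\|^2\le\|a_k-b\|^2+2\langle\Xi_k,a_k-b\rangle+E_k. \tag{12}$$
*Moreover, $\Xi_k$ has mean zero given the history before epoch $k$, and $\mathbb E\|\Xi_k\|^2+\mathbb EE_k\lesssim\delta_k^2$.*

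The second lemma controls how these errors accumulate.

**Lemma B.2.** $\displaystyle\mathbb E\|u_K\|^2\lesssim\frac{D^2}{K^2}+\sum_{k=1}^K\frac{\delta_k^2}{K+1-k}.$

Taking $b=a_K$ in (12) gives $\mathbb E\|\sigma^{K+1}-J(a_K)\|\lesssim\delta_K$. By the triangle inequality,
$$\|r(a_K)\|\le\|u_K\|+D/K+\|\sigma^{K+1}-J(a_K)\|.$$
By (11) and the Lipschitz continuity of the gap,
$$\mathrm{GAP}(\sigma^{K+1})\le\mu D\|r(a_K)\|+(LD+\zeta)\|\sigma^{K+1}-J(a_K)\|.$$
Take expectations and apply Lemma B.2. The term $\mu D\delta_K$ is absorbed by the summand $k=K$. ∎

### B.2 Proof of Lemma B.1

Write $a=a_k$, $m=m_k$ and $q=J(b)$. Let $x_1,\dots,x_{m+1}$ be the iterates of the epoch, and index its noise and learning rates by $s\in[m]$. The direction $g_s=V(x_s)+\xi_s-\mu(x_s-a)$ satisfies $\mathbb E\|g_s\|^2\le2G^2$.

Monotonicity and (10) give $\langle V(x_s),x_s-q\rangle\le\mu\langle q-b,x_s-q\rangle$. Since projection is nonexpansive,
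$$\begin{aligned}\|x_{s+1}-q\|^2\le{}&(1-\eta_s\mu)\|x_s-q\|^2+\eta_s\mu\big(\|a-b\|^2-\|a-x_s-r(b)\|^2\big)\\&+2\eta_s\langle\xi_s,x_s-q\rangle+\eta_s^2\|g_s\|^2.\end{aligned} \tag{13}$$

Let $w_0=\prod_{s=1}^m(1-\eta_s\mu)$ and $w_s=\eta_s\mu\prod_{l>s}(1-\eta_l\mu)$. These weights sum to one. By (2),
$$w_0=\frac{s_0(s_0-1)}{(m+s_0)(m+s_0-1)},\qquad w_s=\frac{2(s+s_0-1)}{(m+s_0)(m+s_0-1)}.$$
Thus $w_0\le s_0/m$, $w_s\le2/m$ and $w_s\eta_s\mu\le4/m^2$.

Put $x_0=J(a)$, $\bar x=\sum_{s=0}^mw_sx_s$, and
$$\Xi=\frac1\mu\sum_{s=1}^mw_s\xi_s,\qquad Y=2w_0D^2+\frac1\mu\sum_{s=1}^mw_s\big(2\langle\xi_s,x_s-x_0\rangle+\eta_s\|g_s\|^2\big).$$
Neither depends on $b$. The noise terms are martingale differences. Hence $\Xi$ has conditional mean zero, $\mathbb E\|\Xi\|^2\lesssim\delta_k^2$, and $\mathbb EY\lesssim\delta_k^2$.

Let $f=a-\bar x-r(b)$. Unroll (13), add the inequality $w_0\|a-x_0-r(b)\|^2\le w_0D^2$ from (11), and apply Jensen's inequality. This gives
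$$\|x_{m+1}-q\|^2+\|f\|^2\le\|a-b\|^2+2\langle\Xi,x_0-q\rangle+Y. \tag{14}$$
The case $b=a$ reads $\|x_{m+1}-x_0\|^2+\|\bar x-x_0\|^2\le Y$. In particular, $Y\ge0$ and $\|\bar x-x_{m+1}\|^2\le2Y$.

Since $x_0-q=(a-b)-f+(x_0-\bar x)$, Young's inequality gives
$$2\langle\Xi,x_0-q\rangle\le2\langle\Xi,a-b\rangle+\tfrac12\|f\|^2+3\|\Xi\|^2+Y.$$
Also, $\rho_k-r(b)=f+\bar x-x_{m+1}$, so $\frac14\|\rho_k-r(b)\|^2\le\frac12\|f\|^2+Y$. Substituting both bounds into (14) proves (12) with $\Xi_k=\Xi$ and $E_k=3Y+3\|\Xi\|^2$. ∎

### B.3 Proof of Lemma B.2

Since $\|u_K\|\le D$, we may assume $K\ge3000$.

**Step 1: exact continuations.** Define $a_{j|j}=a_j$ and $a_{k+1|j}=(1-\beta_{k+1})J(a_{k|j})$ for $k\ge j$. These points are determined before epoch $j$. Applying (12) with $b=a_{k|j}$ and summing gives
$$\mathbb E\|a_k-a_{k|j}\|^2\lesssim\sum_{l=j}^{k-1}\delta_l^2. \tag{15}$$

**Lemma B.3.** *For all $k\ge1$, $\|a_{k+1|1}-a_{k|1}\|\le4D/k$.*

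Let $Z_n=\sum_{h=1}^nh^2\in[n^3/3,n^3]$. Our potential function is the mean squared velocity $\Phi_n$ at scale $n$, and $R_n$ measures its dissipation:
$$\Phi_n(k)=\frac1{Z_n}\sum_{h=1}^n\mathbb E\|a_k-a_{k-h}\|^2,\qquad R_n(k)=\sum_{h=1}^n\mathbb E\|u_k-u_{k-h}\|^2.$$
We want to bound $\Phi_1(K+1)=\mathbb E\|u_K\|^2$. Put $B=D^2/K^2+K^{-1}\sum_{k\le K}\delta_k^2$. Lemma B.3 and (15) with $j=1$ give the preliminary estimate
$$\Phi_n(k)\lesssim\frac K{n^2}B\qquad(n^2\le K,\quad K/2+n\le k\le K+1). \tag{16}$$

**Step 2: comparison with time shifts.** Let $j<k$. Apply (12) to both epochs at the same point $b=(a_j+a_k)/2$. This is allowed because (12) holds for all $b$ at once. Adding the two inequalities and using $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ gives
$$\|\sigma^{k+1}-\sigma^{j+1}\|^2+\tfrac14\|\rho_k-\rho_j\|^2\le\|a_k-a_j\|^2+F_{jk},$$
where $F_{jk}=2\langle\Xi_k-\Xi_j,a_k-a_j\rangle+2E_k+2E_j$.

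Set $\beta=\beta_{k+1}\le1/2$, $x=\sigma^{k+1}-\sigma^{j+1}$ and $y=\frac{k-j}{j+2}\sigma^{j+1}$. Then
$$a_{k+1}-a_{j+1}=(1-\beta)x+\beta y,\qquad u_k-u_j=\rho_k-\rho_j+\beta(x-y).$$
Moreover, $\|(1-\beta)x+\beta y\|^2+\|\beta(x-y)\|^2\le\|x\|^2+\beta\|y\|^2$. Therefore
$$\|a_{k+1}-a_{j+1}\|^2+\tfrac18\|u_k-u_j\|^2\le\|a_k-a_j\|^2+F_{jk}+\frac{(k-j)^2D^2}{j^3}. \tag{17}$$

The inner product in $F_{jk}$ need not have mean zero, because $a_k$ depends on $\Xi_j$. We control it after summing over $j$. By the martingale property, Cauchy–Schwarz and (15),
$$\sum_{j=k-n}^{k-1}\mathbb E\langle\Xi_k-\Xi_j,a_k-a_j\rangle=-\mathbb E\Big\langle\sum_{j=k-n}^{k-1}\Xi_j,\ a_k-a_{k|k-n}\Big\rangle\lesssim n\delta_{k-n}^2.$$
Summing (17) now gives an absolute constant $c_1$ such that, for $K/2+n\le k\le K$,
$$\Phi_n(k+1)+\frac{R_n(k)}{8n^3}\le\Phi_n(k)+\frac{c_1}{n^2}\Big(\delta_{k-n}^2+\frac{n^2D^2}{K^3}\Big). \tag{18}$$

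**Step 3: comparison of two scales.** Let $U(k)=\mathbb E\|u_k\|^2$. The numbers $\lambda_n(l)=Z_n^{-1}\sum_{h=l}^nh$, for $l\in[n]$, sum to one. Write $(\lambda_n*f)(k)=\sum_l\lambda_n(l)f(k-l)$. The identity
$$\Big\|\sum_{l=1}^hy_l\Big\|^2=h\sum_{l=1}^h\|y_l\|^2-\sum_{l<l'}\|y_l-y_{l'}\|^2$$
gives
$$0\le(\lambda_n*U)(k)-\Phi_n(k)\le\frac3{n^2}\sum_{k-n\le l<l'<k}\mathbb E\|u_l-u_{l'}\|^2. \tag{19}$$

Let $\Sigma=\sum_{l=k-3n}^{k-1}R_n(l)$. Consider the sum of $\mathbb E\|u_l-u_{l'}\|^2$ over pairs in $[k-3n,k-1]$. The pairs at distance at most $n$ contribute at most $\Sigma$.

The pairs at distance less than $2n$ contribute at most $9\Sigma$. To see this, split each pair at distance greater than $n$ at $\lfloor(l+l')/2\rfloor$, at the cost of a factor $2$. Each short pair then appears at most twice as a left half and twice as a right half.

Convolutions commute, so (19) at scales $n$ and $2n$ yields
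$$(\lambda_{2n}*\Phi_n)(k)\le(\lambda_n*\lambda_{2n}*U)(k)\le\max_{1\le l\le n}\Phi_{2n}(k-l)+\frac{7\Sigma}{n^2}. \tag{20}$$

**Step 4: descent through the scales.** Let $n_0=2^\ell$ be the largest power of two with $n_0^2\le K/3000$. For $0\le i\le\ell$, define
$$n_i=2^{-i}n_0,\qquad W_i=\mathbb Z\cap[K+1-2^{-i}K/4,\ K+1],\qquad M_i=\max_{k\in W_i}\Phi_{n_i}(k).$$
By (16), $\Phi_{n_i}\lesssim4^iB$ on $W_0$. In particular, $M_0\lesssim B$.

Fix $i\ge1$, and put
$$n=n_i,\qquad h_i=\lfloor2^{-i}K\rfloor,\qquad\epsilon=c_1\big(\delta_{K+1-h_i}^2+4^{-i}B\big).$$
Every $k\in W_{i-1}$ satisfies $k-n\ge K+1-h_i\ge K/2$. So the last term of (18) is at most $\epsilon/n^2$ on this window.

Suppose $k$ and $k-3n$ both lie in $W_{i-1}$. Summing (18) gives
$$\Phi_n(k)+\frac{\Sigma}{8n^3}\le\Phi_n(k-3n)+\frac{3\epsilon}n.$$
It also gives $\Phi_n(k)\le\Phi_n(k-l)+2\epsilon$ for $1\le l\le2n$. Averaging this with the weights $\lambda_{2n}$ and using (20), we get
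$$\Phi_n(k)\le M_{i-1}+\frac{7\Sigma}{n^2}+2\epsilon.$$
Eliminate $\Sigma$ between the last two displays. With $\Psi=\Phi_n-M_{i-1}-170\epsilon$, the result is
$$\Big(1+\frac1{56n}\Big)\Psi(k)\le\Psi(k-3n).$$

Starting from $k\in W_i$, we can iterate this $\lfloor K/(12n_0)\rfloor\ge K/(24n_0)$ times without leaving $W_{i-1}$. The accumulated factor is at least
$$\exp\Big(\frac{K}{24n_0\cdot57n}\Big)\ge\exp(2^{i+1})\ge8^i.$$
Since $\Psi\le\Phi_n\lesssim4^iB$ on $W_{i-1}$, there is an absolute constant $c_2$ with
$$M_i\le M_{i-1}+c_2\big(\delta_{K+1-h_i}^2+2^{-i}B\big).$$
Summing over $i$ gives $\mathbb E\|u_K\|^2\le M_\ell\lesssim B+\sum_{i=1}^\ell\delta_{K+1-h_i}^2$.

Finally, $\delta_{K+1-h}$ is nondecreasing in $h$, so
$$\delta_{K+1-h_i}^2\le2\sum_{h=h_i}^{2h_i-1}\frac{\delta_{K+1-h}^2}{h}.$$
These ranges of $h$ are disjoint subsets of $[K]$. Together with $K^{-1}\le(K+1-k)^{-1}$, this proves the lemma. ∎

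### B.4 Proof of Lemma B.3

Write $b_k=a_{k|1}$ and $r_k=r(b_k)$. Then $b_1=0$ and
$$b_{k+1}-b_k=-r_k-\frac{b_{k+1}}{k+1}=-\frac{(k+1)r_k+b_k}{k+2}.$$
By (11), $\langle r_{k+1}-r_k,b_{k+1}-b_k\rangle\ge\frac12\|r_{k+1}-r_k\|^2$. Use the first expression for $b_{k+1}-b_k$ against $r_{k+1}$ and the second against $r_k$. After multiplying by $(k+1)(k+2)$, we find that
$$\tfrac12k(k+1)\|r_k\|^2+(k+1)\langle r_k,b_k\rangle$$
is nonincreasing in $k$. Its first value is at most $D^2$. Hence $y=k\|r_k\|/D$ satisfies $y^2/2-y\le1$, and so $y\le3$. The first expression for $b_{k+1}-b_k$ completes the proof. ∎

## C Proof of Theorem 5.1

We use the notation of Appendix A, with $\tau=\max(1,1/\mu_0)$. Constants may depend on $\mu_0$ and $p$. We first claim that
$$\sum_{k\ge j}\alpha_k\beta_k\le\frac18\ \text{ and }\ \sum_{k\ge j}\tau_k\ge\Lambda\quad\Longrightarrow\quad\mathrm{Err}\gtrsim\min\Big\{\frac1{\sqrt m},\frac\Lambda{\sqrt T},T^{-1/8}\Big\}. \tag{21}$$
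Take $\omega=1/(6\tau)$. If $Q_j\le2\tau^2$, Lemma A.3 and (5) give persistent rounds with $\sum\eta_t^2\ge\Lambda^2/(4T)$. Otherwise some $j'>j$ has $\tau^2<Q_{j'}\le2\tau^2$, which gives persistent rounds with $\sum\eta_t^2\ge1/(4m)$. Lemma A.2, with $w$ capped at $T^{-1/4}$, proves (21).

**Part (a).** Let $\Lambda=T^{p/(2p+1)}\ge T^{1/4}$. By Lemma A.1(ii), we may assume (3). Since $\alpha_k\ge\mu_0\tau_k$, we get $\mu_0\Lambda(K+1)^{-p}\le1/8$. Hence $K\gtrsim\Lambda^{1/p}$ and $m\lesssim T\Lambda^{-1/p}=\Lambda^2$. Now (21) gives $\mathrm{Err}\gtrsim1/\Lambda$.

**Part (b).** Choose $j=j(p)$ with $\sum_{k\ge j}(k+1)^{-p}\le1/16$. If $\sum_{k\ge j}\tau_k\ge\sqrt T$, then $K\gtrsim\sqrt T$ and $m\lesssim\sqrt T$, so (21) gives the claim.

Otherwise $Q_1\le2\tau^2\sqrt T$ for large $T$. Run the one-dimensional rotation game without noise, with $\omega=T^{-1/4}/(6\tau)$ and $z^1=1/10$. Then $\omega^2Q_1\le1/16$, so (9) holds in every epoch.

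By (8), an epoch or a prefix maps $z-z^1$ to $P(z-z^1)+\mathrm i\nu Sz^1$. Here $|P|\le3$ and $|\nu S|\le2\omega\tau$. The unprojected trajectory therefore stays within $O(\omega)$ of $z^1$ during the epochs before $j$.

From epoch $j$ on, products of the factors $P$ have modulus in $[1/2,3/2]$, as in Appendix A.4. The terms $\beta Sz^1$ contribute at most $\frac32\cdot\frac43\cdot\frac1{16}|z^1|=|z^1|/8$ in total. For large $T$, the whole trajectory thus has modulus in $[|z^1|/4,2|z^1|]$. Projection never acts, and the final gap is at least $\omega/40$. ∎

## D Comparison with increasing strengths

We check that the known recursive-regularization argument (Allen-Zhu, 2018; Chen and Luo, 2024) fits (1). Take $K=\lceil\log_2T\rceil$, $m=\lfloor T/K\rfloor$, $\beta_k=0$ and $\mu_k=2^{k-K}$. Use the learning rates in (2) with $\mu=\mu_k$, and $\eta_t=0$ in leftover rounds. Write $J_k$ and $r_k$ for the maps of Appendix B at strength $\mu_k$, and let $q_k=J_k(\sigma^k)$.

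The proof of Lemma B.1 applies to any anchor, so $\mu_k\mathbb E\|\sigma^{k+1}-q_k\|=O(m^{-1/2})$. Adding the inequalities (10) for $q_k$ and $J_{k+1}(q_k)$ and using monotonicity gives $\mu_{k+1}\|r_{k+1}(q_k)\|\le\mu_k\|r_k(\sigma^k)\|$. Since $r_{k+1}$ is nonexpansive,
$$\mu_{k+1}\|r_{k+1}(\sigma^{k+1})\|\le\mu_k\|r_k(\sigma^k)\|+2\mu_k\|\sigma^{k+1}-q_k\|.$$
Sum over $k$, then use (11) and the Lipschitz continuity of the gap. This yields
$$\mathbb E[\mathrm{GAP}(\pi^{T+1})]=O\big(\mu_1+K/\sqrt m\big)=O\big((\ln T)^{3/2}/\sqrt T\big).$$
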